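# SnapNet: Hard-Constrained Neural Networks with Arbitrarily Many Constraints at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be made to obey input-dependent constraints by a final layer that repairs its output. Min and Azizan gave a closed-form layer for linearly independent affine constraints and proved that it preserves universal approximation. The known extension to arbitrary affine constraints enumerates exponentially many subsets of them. Like the Euclidean projection, it need not be Lipschitz in the input. We construct an explicit layer for any number of affine constraints, of any rank, that is exactly feasible, locally Lipschitz in all the data, and of polynomial size. Its only hypothesis is a uniform error bound, whose constant enters the size logarithmically. We show that every Lipschitz layer needs such a bound. Universal approximation is preserved without compactness or continuity assumptions, and the approximation error grows by a factor arbitrarily close to one. The construction extends to coupled conic and smooth convex constraints. Finally, we prove that formulas with boundedly many stages must be exponentially large.

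## 1 Introduction

Networks that serve as controllers or optimization proxies must respect constraints that change with the input. A penalty in the training loss does not ensure this. An enforcement layer does, for every input and every choice of weights.

HardNet-Aff (Min and Azizan, 2024) is such a layer for constraints $b^l(x)\le A(x)z\le b^u(x)$. It is exact, cheap, and Lipschitz for Lipschitz data, and the constrained networks remain universal approximators. However, $A(x)$ must have full row rank. This already excludes a box intersected with one further half-space.

The general layers give up one of these properties. Enumerating active sets takes exponential time. Truncated iterations leave a residual violation. Exact projection can fail to be Lipschitz in $x$, a property on which the standard uniqueness theorem for closed-loop trajectories depends. We therefore ask:

*Can arbitrarily many input-dependent constraints be enforced exactly, at polynomial cost, by a Lipschitz layer that preserves universal approximation?*

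**Contributions.** We answer this question positively.

- **We construct an explicit layer**, SnapNet-Aff, for $m$ affine constraints on $n$ outputs. It has $O(m^{2.5}n\min\{m,n\}\log(2mH/\eta))$ gates, where $H$ is an error-bound constant and $\eta$ is the relative deviation from the Euclidean projection. Feasibility is exact, even when the feasible set has no interior (Theorem 6).
- **We strengthen the universal approximation theorem of HardNet-Aff.** The rank condition is replaced by a weaker condition that is necessary for Lipschitz enforcement (Proposition 5). Compactness and continuity are dropped, and the error factor $1+2\|A^+\|\|A\|$ becomes $\sqrt{1+\eta^2}$ (Theorem 7).
- **We extend these guarantees to convex constraints**, including any number of coupled second-order cone constraints, on bounded feasible sets with a Slater margin (Theorem 11).
- **We show that depth is unavoidable.** A formula of polynomial size needs $\Omega(\sqrt{n/\log n})$ stages (Theorem 12).

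## 2 Related Work

**Layers for Affine Constraints.** The closest work is CAffNet (Zhao et al., 2026a). It removes the rank condition and proves universal approximation for continuous feasible constraints on a compact domain. It examines $\sum_{k\le\min\{m,n\}}\binom mk$ candidate projections, and a lighter variant still examines $m+\binom m{\min\{m,n\}}$ (Zhao et al., 2026b). Other exact layers start from a known feasible point, either an interior point (Tordesillas et al., 2023; Schneider and Kuhn, 2026) or a decision rule computed offline (Constante et al., 2025). Our layer is given no such point.

*Table 1: Universal layers for input-dependent constraints. The last column assumes Lipschitz data.*

| Method | Constraints | Cost | Lipschitz in $x$ |
|---|---|---|---|
| HardNet-Aff | affine, independent rows | polynomial | yes |
| CAffNet | affine, any number | exponential | not in general |
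| Euclidean projection | convex | a solver call | not in general |
| SnapNet-Aff | affine, any number, error bound | polynomial in $m,n,\log H$ | yes |

**Layers for Nonlinear Constraints.** DC3 (Donti et al., 2021) and HardNet++ (Goertzen et al., 2026a,b) guarantee feasibility only in the limit of their iterations. SOC-Net (Oh et al., 2026) is exact for separable second-order cone constraints and leaves the coupled case open.

**Lipschitz Selections.** Lipschitz selections of moving convex sets can be obtained from Steiner points (Aubin and Frankowska, 1990, Chapter 9). Centroid formulas have been proposed for strictly feasible control constraints (Ong et al., 2026). These are defined by integrals, whereas we need an exact value from polynomially many operations.

**Exact Linear Programming.** Discarding one slack constraint after each approximate solve is an idea of Tardos (1986). Exact algorithms over the reals with logarithmic dependence on a condition number are due to Vavasis and Ye (1996) and Dadush et al. (2020, 2026). Strongly polynomial algorithms were announced recently: see arXiv:2612.15390, which attributes the first to OpenAI. Exact solvers branch, and their output need not depend continuously on the data. None of our proofs relies on them.

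We use path following (Nesterov, 2004), which has been unrolled in networks before (Qian et al., 2024). We also use conjugate gradients (Hestenes and Stiefel, 1952) with a stopping test of Paige and Saunders (1982). The new ingredient is a way to replace every discrete decision by a continuous gate without losing finite termination.

## 3 Preliminaries

### 3.1 Notation

We write $n=n_{\rm out}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\circ$ for the entrywise product. Let $\operatorname{clip}(t)=\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$.

Let $\mathcal A$ be the set of $m\times n$ matrices whose rows $a_j$ have norm at most 1. For $A\in\mathcal A$ and $b\in\mathbb R^m$, the feasible set, slack and violation are
$$P=\{z:Az\le b\},\qquad s(z)=b-Az,\qquad v(z)=\max_j\operatorname{ReLU}(-s_j(z)).$$
The functions $s_j$ and $v$ are 1-Lipschitz, and $v(z)\le\operatorname{dist}(z,P)$. An equality counts as two inequalities. A row with an infinite bound is replaced by $0\le0$.

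If $p=\operatorname{proj}_C(y)$ for a closed convex set $C$, then
$$\|y-p\|^2+\|p-z\|^2\le\|y-z\|^2\qquad\text{for all }z\in C.\tag{1}$$

A *circuit* is a fixed sequence of gates $+,-,\times,\div,\operatorname{ReLU}$ applied to inputs and constants, in exact real arithmetic. Its size is the number of gates. We set $t/0=0$, so continuity of a circuit has to be proved.

### 3.2 Universal Approximation Theorems

A class $\mathcal F_1$ *universally approximates* $\mathcal F_2$ if every member of $\mathcal F_2$ is a limit of members of $\mathcal F_1$. The norm is the supremum norm for continuous functions, and otherwise an $L^p$ norm with $1\le p<\infty$. The result we improve is the following.

**Theorem 1** (Min and Azizan, 2024). *Let $\mathcal X$ be compact, let $A(x)$ be continuous with full row rank, and let $b^l(x)\le A(x)z\le b^u(x)$ be feasible for every $x$. The map*
$$y\mapsto y+A^+[\operatorname{ReLU}(b^l-Ay)-\operatorname{ReLU}(Ay-b^u)]$$
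*has feasible values. If $\mathcal F_{\rm NN}$ universally approximates $\mathcal F$, then its image under this map universally approximates the feasible members of $\mathcal F$.*

We also use a result on unconstrained networks.

**Theorem 2** (Park et al., 2021). *ReLU networks of width $\max\{n_{\rm in}+1,n\}$ are dense in $L^p(\mathbb R^{n_{\rm in}},\mathbb R^n)$.*

## 4 SnapNet: Exact and Lipschitz Enforcement

We append a map $\Pi$ to a network $f_\theta:\mathcal X\to\mathbb R^n$ and output
$$\mathcal P(f_\theta)(x)=\Pi\big(A(x),b(x),f_\theta(x)\big).$$
The Euclidean projection is not a suitable $\Pi$, as this reduced form of an example of Robinson (1982) shows.

**Example 3.** For $x\in[0,1]^2$, impose $z_1\ge1$ and $z_1+x_1z_2\ge1+x_2$. When $x_1>0$ and $x_2\le x_1^2$, the projection of the origin is $(1,x_2/x_1)$. This is not Lipschitz near $x=0$. CAffNet, with the Euclidean norm and zero null-space term, returns the same point. HardNet-Aff is undefined at $x_1=0$.

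### 4.1 SnapNet-Aff: Any Number of Affine Constraints

Let $H\ge1$. Call $(A,b)\in\mathcal A\times\mathbb R^m$ *$H$-regular* if $P\ne\emptyset$ and $\operatorname{dist}(z,P)\le Hv(z)$ for all $z$. Every feasible system is $H$-regular for some $H$ (Hoffman, 1952).

**Assumption 4.** There is an $H$ such that $(A(x),b(x))$ is $H$-regular for all $x\in\mathcal X$.

After dividing its rows by $\sqrt2$, Example 3 satisfies this with $H=\sqrt2$, by moving along the first axis. The next proposition describes the scope of the assumption; see Appendix A.1.

**Proposition 5.** *After all rows are divided by a common constant, Assumption 4 holds in each of these cases.*

*(a) The hypotheses of Theorem 1 hold.*

*(b) The constraints are feasible and $A(x)$ takes finitely many values. For integer entries bounded by $U\ge2$, one can take $\log H=O(n\log(nU))$.*

*(c) Any number of rows of norm at most 1 is added to an $R$-regular system. The resulting set $P(x)$ has diameter at most $R$ and contains a point at which the added rows have slack at least $1/R$. Here $H=3R^3$.*

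*Conversely, let $A(x)\in\mathcal A$. Suppose a map $\Pi$ satisfies $\Pi(A(x),b(x),y)\in P(x)$, returns $y$ whenever $Ay\le b$, and is $H$-Lipschitz in $b$ from $\ell^\infty$ to $\ell^2$. Then Assumption 4 holds with this $H$.*

We now define the layer. Fix $\eta\in(0,1]$ and put
$$K=500m^4H^3,\qquad\varepsilon=\frac{\eta}{12mK},\qquad\tau=\frac1{8mH}.$$
The layer has two kinds of blocks. Both read the normalized slack
$$u=\min\{s(z)/v(z),\,2K\}\in[-1,2K]^m.$$

**The contraction block** approximates the projection. On the box $(0,H^2)^m$, let
$$q(\lambda)=\tfrac12\|A^\top\lambda\|^2+u^\top\lambda,\qquad F(\lambda)=-\sum_j\big[\log\lambda_j+\log(H^2-\lambda_j)\big].$$
Put $t_i=K^{-2}\big(1+1/(8\lceil\sqrt m\rceil)\big)^i$, and let $N$ be the least index with $t_N\ge4m/\varepsilon^2$. Start at the center $\lambda^0$ of the box. Obtain $\lambda^i$ from $\lambda^{i-1}$ by one Newton step for $t_iq+F$, which is a rational operation. Set
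$$\operatorname{Contract}(z)=z-v(z)A^\top\lambda^N.$$

**The snapping block** tries to make the nearly tight constraints exactly tight. It uses a gated conjugate gradient map $\operatorname{CG}(M,r)$. Start from $(d,\rho,h)=(0,r,M^\top r)$, repeat the following step $\min\{m,n\}$ times, and return $d$:
$$\sigma=\operatorname{clip}\Big(\frac{\|M^\top\rho\|^2}{\tau^2\|\rho\|^2}-1\Big),\qquad\alpha=\frac{\|M^\top\rho\|^2}{\|Mh\|^2},\qquad\rho'=\rho-\alpha Mh,$$
$$h'=M^\top\rho'+\frac{\|M^\top\rho'\|^2}{\|M^\top\rho\|^2}\,h,\qquad(d,\rho,h)\leftarrow(d+\sigma\alpha h,\ \sigma\rho',\ \sigma h').$$
Define row weights and a gate by
$$w_j=\operatorname{clip}\Big(3-\frac{u_j}{5H}\Big),\qquad\chi=\min_j\Big[\operatorname{clip}\Big(2-\frac{u_j}{5H}\Big)+\operatorname{clip}\Big(\frac{u_j}K-1\Big)\Big],$$
and set
$$\operatorname{Snap}(z)=z+v(z)\,\chi\operatorname{CG}\big(\operatorname{diag}(w)A,\ w\circ u\big).$$

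**The layer** alternates the two blocks:
$$z^0=\operatorname{Contract}(y),\qquad z^{i+1}=\operatorname{Contract}(\operatorname{Snap}(z^i)),\qquad\Pi(A,b,y)=z^m.\tag{2}$$

Its guarantees are as follows; see Appendix A.2.

**Theorem 6.** *The map $\Pi$ is a circuit of size $O(m^{2.5}n\min\{m,n\}\log(2mH/\eta))$ with these properties.*

*(i) If $(A,b)$ is $H$-regular, then $\Pi(A,b,y)\in P$ and*
$$\|\Pi(A,b,y)-\operatorname{proj}_P(y)\|\le\eta\operatorname{dist}(y,P).$$

*(ii) If $Ay\le b$, then $\Pi(A,b,y)=y$.*

*(iii) $\Pi$ is locally Lipschitz on $\mathcal A\times\mathbb R^m\times\mathbb R^n$. It is Lipschitz in $(b,y)$, uniformly in $A$.*

The idea is that each round either reaches $P$ or leaves one more constraint with so much slack that later rounds cannot violate it. This remains true when the gates are partly open, so $m$ rounds suffice.

By Proposition 5 and Theorem 6, Assumption 4 holds exactly when an enforcement layer exists that fixes feasible points and is uniformly Lipschitz in $b$. We obtain the following strengthening of Theorem 1; see Appendix A.3.

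**Theorem 7.** *Under Assumption 4, $\mathcal P(f_\theta)(x)\in P(x)$ for every $f_\theta$ and every $x$. Every $f$ with $f(x)\in P(x)$ satisfies*
$$\|\mathcal P(f_\theta)(x)-f(x)\|\le\sqrt{1+\eta^2}\,\|f_\theta(x)-f(x)\|.\tag{3}$$
*Hence, if $\mathcal F_{\rm NN}$ universally approximates $\mathcal F$, then $\mathcal P(\mathcal F_{\rm NN})$ universally approximates the feasible members of $\mathcal F$. This holds in the supremum norm on any $\mathcal X$, and in $L^p$ for measurable $\mathcal X,A,b$. If $A$, $b$ and $f_\theta$ are continuous, or locally Lipschitz, then so is $\mathcal P(f_\theta)$.*

**Corollary 8.** *Under Assumption 4 with measurable data, SnapNet-Aff with ReLU networks of width $\max\{n_{\rm in}+1,n\}$ universally approximates all feasible $L^p$ functions.*

Two variants address the role of $H$; see Appendix A.4.

**Proposition 9.** *(a) There is a layer with properties (i)–(iii) that is evaluated by solving $2n(m+1)$ linear programs, each with $O(m+n\log(2/\eta))$ variables and constraints. It uses a further number of operations polynomial in $m$, $n$ and $\log(2/\eta)$. None of these counts depends on $H$.*

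*(b) Assume only that $A(x)\in\mathcal A$ and $P(x)\ne\emptyset$, and let $H(x)$ be the least regularity constant at $x$. There is an exactly feasible layer, possibly discontinuous, that satisfies (3) with the factor $1+\eta$. Its cost at $x$ is the bound of Theorem 6 with $H=H(x)$.*

By (a), any strongly polynomial algorithm for linear programming evaluates a Lipschitz layer in a number of operations independent of $H$. Part (b) covers the full setting of CAffNet. Continuity cannot be required there, since $xz=|x|$ has no continuous solution near $x=0$.

### 4.2 SnapNet-Cvx: Coupled Convex Constraints

Let $\mathcal K\subsetneq\mathbb R^\ell$ be a fixed closed convex cone that contains the unit ball centered at a vector $e$. Consider
$$C(x)=\{z\in P(x):g(x,z)\in\mathcal K\}.$$
We call $g(x,\cdot)$ *$\mathcal K$-concave* if $g(tz+(1-t)z')-tg(z)-(1-t)g(z')\in\mathcal K$ for all $z,z'$ and $t\in[0,1]$. This setting includes second-order cone constraints, linear matrix inequalities and smooth convex inequalities.

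**Assumption 10.** Assumption 4 holds, $\|e\|\le H$, and each $g(x,\cdot)$ is differentiable, 1-Lipschitz and $\mathcal K$-concave. The set $C(x)$ lies in the ball of radius $H/2$ about the origin. It contains a point $z^\circ$ with $g(x,z^\circ)-e/H\in\mathcal K$.

The point $z^\circ$ need not be known. We now also allow gates for square roots, for $g$ and its Jacobian $D_zg$, and for projection onto the fixed cone $\mathcal K$. The proof of the next theorem is in Appendix A.5.

**Theorem 11.** *Under Assumption 10, there is a circuit of size polynomial in $m$, $n$, $\ell$ and $\log(2H/\eta)$ whose output lies in $C(x)$, within $\eta\operatorname{dist}(y,C(x))$ of $\operatorname{proj}_{C(x)}(y)$. Inequality (3) and the approximation conclusions of Theorem 7 hold for $C(x)$, with $g$ measurable in the $L^p$ case. If $\mathcal X$ is compact and $A,b,g,D_zg$ are locally Lipschitz, the output is Lipschitz in $(x,y)$.*

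## 5 Shallow Layers Must Be Exponentially Large

HardNet-Aff is a single formula, while (2) has many stages. We show that many stages are necessary.

An *$(L,W)$-formula* has $L$ stages. Each stage computes at most $W$ quotients of polynomials of degree at most $W$ in the inputs and earlier values, together with their signs. The coefficients are arbitrary reals, and the outputs are quotients of the last stage.

One stage can thus solve a linear system, and two can apply a ReLU layer. For fixed $A$, HardNet-Aff has $L=2$ and $W=O(m+n)$. CAffNet with the Euclidean norm has $L=O(1)$ and exponential $W$. The following bound is proved in Appendix A.6.

**Theorem 12.** *For every $n$ there are a constant matrix $A$ with $3n+1$ rows and an affine function $b$ on a compact set $\mathcal X\subset\mathbb R^2$ with the following properties. Assumption 4 holds with $\log H=O(n^2)$. Every $(L,W)$-formula that maps $b(x)$ into $P(x)$ for all $x\in\mathcal X$ satisfies*
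$$2L^2\log_2(4W)\ge n.$$

Bounded $L$ therefore forces $W=2^{\Omega(n)}$, while Theorem 6 gives a layer of polynomial size for the same constraints.

## 6 Conclusion

Linear independence is not needed for exact, efficient and Lipschitz enforcement with universal approximation. A uniform error bound is necessary and sufficient, and the price of the added generality is depth.

The results are theoretical. They concern exact real arithmetic, and we give no useful numerical bound on the Lipschitz constant. HardNet-Aff remains cheaper where it applies. Bounding the Lipschitz constant and the effect of rounding are the natural next steps.

## Appendix A. Proofs

### A.1 Proof of Proposition 5

We start with a form of Robinson's (1975) error bound.

**Lemma 13.** *Let $(A,b)$ be $R$-regular, and let $\gamma$ be convex and 1-Lipschitz. Suppose $C=P\cap\{\gamma\le0\}$ has diameter at most $R$ and contains $z^\circ$ with $\gamma(z^\circ)\le-1/R$. Then $\operatorname{dist}(z,C)\le3R^3\max\{v(z),\gamma(z)\}$.*

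*Proof.* Let $V$ be this maximum and $z'=\operatorname{proj}_P(z)$. Then $\|z-z'\|\le RV$ and $\gamma(z')\le2RV$. We are done if $\gamma(z')\le0$. Otherwise some $z''\in C$ on the segment $[z^\circ,z']$ has $\gamma(z'')=0$. By convexity,
$$\frac{\gamma(z')}{\|z'-z''\|}\ge\frac{-\gamma(z^\circ)}{\|z''-z^\circ\|}\ge R^{-2}.$$
Hence $\|z'-z''\|\le2R^3V$. ∎

(a) The map of Theorem 1 reaches the feasible set by moving at most $\sqrt n\|A^+\|$ times the largest violation. Both $\|A\|$ and $\|A^+\|$ are bounded on $\mathcal X$.

(b) Let $z\notin P$ and $p=\operatorname{proj}_P(z)$. By the optimality conditions and Carathéodory's theorem, $z-p=A_I^\top\lambda$, where $\lambda\ge0$ and $I$ indexes independent rows that are tight at $p$. Thus
$$\|z-p\|^2=\lambda^\top(A_Iz-b_I)\le\sqrt n\,\|z-p\|\,v(z)/\sigma_{\min}(A_I).$$
Only finitely many matrices $A_I$ occur. In the integer case, $\det(A_IA_I^\top)\ge1$ and $\|A_I\|\le nU$ give $\sigma_{\min}(A_I)\ge(nU)^{1-n}$. After dividing the rows by $nU$, we can take $H=\sqrt n(nU)^n$.

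(c) Apply Lemma 13 with $\gamma$ the maximum of $a_j^\top z-b_j$ over the added rows.

For the converse, put $b'=\max\{b,Ay\}$. Then $\Pi(A,b',y)=y$, so
$$\operatorname{dist}(y,P)\le\|\Pi(A,b,y)-\Pi(A,b',y)\|\le H\|b-b'\|_\infty=Hv(y).\qquad∎$$

### A.2 Proof of Theorem 6

The first lemma handles divisions by quantities that may vanish.

**Lemma 14.** *Let $\mathcal S$ be a compact subset of a Euclidean space. Let $\Omega\subset\mathcal S\times\mathbb R^k$ be closed and invariant under $(\pi,\xi)\mapsto(\pi,t\xi)$ for $t\ge0$. Suppose $G(\pi,t\xi)=tG(\pi,\xi)$ on $\Omega$ for $t\ge0$, and $G$ is locally Lipschitz where $\xi\ne0$. Then, for some constant $c$,*
$$\|G(\pi,\xi)-G(\pi',\xi')\|\le c\big(\|\xi-\xi'\|+\|\xi\|\|\pi-\pi'\|\big).$$

*Proof.* On the compact set $\Omega\cap\{\|\xi\|=1\}$, the map $G$ is bounded and Lipschitz. Boundedness settles the case where $\xi$ or $\xi'$ is zero. Otherwise, write hats for normalized vectors. The difference equals
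$$\|\xi\|\big(G(\pi,\hat\xi)-G(\pi',\hat\xi')\big)+(\|\xi\|-\|\xi'\|)\,G(\pi',\hat\xi'),$$
and $\|\xi\|\|\hat\xi-\hat\xi'\|\le2\|\xi-\xi'\|$. ∎

**Lemma 15.** *Let $v=v(z)>0$, and let $d^*$ minimize*
$$\Phi(d)=\tfrac12\|d\|^2+H^2\sum_j\operatorname{ReLU}\big(a_j^\top d-s_j(z)/v\big).$$
*Then $\|\operatorname{Contract}(z)-(z+vd^*)\|\le\varepsilon v$. If $(A,b)$ is $H$-regular, then $z+vd^*=\operatorname{proj}_P(z)$.*

*Proof.* Let $\lambda^*$ minimize $q$ on $[0,H^2]^m$. By the minimax theorem, $-A^\top\lambda^*$ minimizes the function obtained from $\Phi$ by replacing $s/v$ with $u$. This point has norm at most $mH^2<2K$. Near it, every term changed by the replacement vanishes in both functions. By convexity, $d^*=-A^\top\lambda^*$.

The function $f_t=tq+F$ is self-concordant. Let $\delta_t=(\nabla f_t^\top[\nabla^2f_t]^{-1}\nabla f_t)^{1/2}$. We use Theorems 4.1.13 and 4.1.14 of Nesterov (2004), which give two facts at a point with $\delta_t=\delta<1$:

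- The Newton step stays in the domain, and the new point has $\delta_t\le(\delta/(1-\delta))^2$.
- The minimizer $\lambda(t)$ of $f_t$ is within $\delta/(1-\delta)$ in the norm defined by the Hessian at that point.

At $\lambda^0$ we have $\nabla F=0$, $\nabla^2F=8H^{-4}I$ and $\|\nabla q\|\le3K\sqrt m$. Hence $\delta_{t_0}(\lambda^0)\le1/9$.

Put $\kappa=1/(8\lceil\sqrt m\rceil)$. Then
$$\nabla f_{(1+\kappa)t}=(1+\kappa)\nabla f_t-\kappa\nabla F,\qquad\nabla^2f_{(1+\kappa)t}\succeq\nabla^2f_t\succeq\nabla^2F.$$
A coordinatewise calculation gives $\nabla F^\top[\nabla^2F]^{-1}\nabla F\le m$. Thus $\delta_t\le1/9$ implies $\delta_{(1+\kappa)t}\le\frac18+\frac18=\frac14$, and one Newton step restores the bound $1/9$.

For $t=t_N$, the second fact gives $\|A^\top(\lambda^N-\lambda(t))\|\le1/(8\sqrt t)$. Optimality of $\lambda^*$ and of $\lambda(t)$ gives
$$\tfrac12\|A^\top(\lambda(t)-\lambda^*)\|^2\le q(\lambda(t))-q(\lambda^*)\le\tfrac1t\nabla F(\lambda(t))^\top(\lambda^*-\lambda(t))\le\frac mt.$$
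Together these yield $\|A^\top(\lambda^N-\lambda^*)\|\le2\sqrt{m/t}\le\varepsilon$.

Now assume regularity. Let $\bar d$ be the point of least norm in $P'=(P-z)/v$, so that $\|\bar d\|\le H$. For any $d$, let $d'$ be its projection onto $P'$. Since $\bar d^\top(d'-\bar d)\ge0$,
$$\tfrac12\|d\|^2\ge\tfrac12\|\bar d\|^2+\bar d^\top(d-d')\ge\tfrac12\|\bar d\|^2-H^2\max_j\operatorname{ReLU}(a_j^\top d-s_j/v).$$
So $\Phi(d)\ge\Phi(\bar d)$, and $d^*=\bar d$. ∎

In particular, for an $H$-regular system and every $z$,
$$\text{there is }p\in P\text{ with }\ \|p-z\|\le Hv(z)\ \text{ and }\ \|\operatorname{Contract}(z)-p\|\le\varepsilon v(z).\tag{4}$$

**Lemma 16.** *The map $\operatorname{CG}$ is locally Lipschitz on $\mathcal A\times\mathbb R^m$ and positively homogeneous in $r$. With $d=\operatorname{CG}(M,r)$ and $r'=r-Md$,*
$$\|d\|\le8m^3H\|r\|,\qquad r^\top r'\ge0,\qquad\|M^\top r'\|\le\frac{\|r'\|}{4H}.$$

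*Proof.* Let $d_i,r_i,h_i,\alpha_i$ be the iterates with $\sigma$ replaced by 1, and put $g_i=M^\top r_i$. These are the conjugate gradient iterates for least squares. They reach $g_i=0$ within $\operatorname{rank}M$ steps, and $d_i$ minimizes $\|r-Md\|$ over the span of $h_0,\dots,h_{i-1}$ (Hestenes and Stiefel, 1952). Therefore $\|r_i\|$ is nonincreasing, and
$$r_l^\top r_i=\|r_i\|^2\ \ (l\le i),\qquad r_i^\top Mh_i=\|g_i\|^2.\tag{5}$$
Unrolling the recurrence gives $h_i=g_i+\|g_i\|^2\sum_{l<i}g_l/\|g_l\|^2$.

Let $\sigma_i$ be the gate evaluated at $r_i$, and let $k\le\min\{m,n\}$ be the first index with $\sigma_k=0$. Put $c_i=\sigma_0\cdots\sigma_{i-1}$, with $c_0=1$. A step is positively homogeneous in $(\rho,h)$. So the gated state after $i\le k$ steps is $c_i(r_i,h_i)$, and it is zero afterwards. Summation by parts gives
$$d=\sum_{i<k}c_{i+1}\alpha_ih_i=\sum_{i\le k}\omega_id_i,\qquad\omega_i=c_i(1-\sigma_i)\ge0,\qquad\sum_{i\le k}\omega_i=1.$$

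Thus $r'=\sum_i\omega_ir_i$. By (5), $r^\top r'\ge0$ and $\|r'\|^2\ge\sum_i\omega_i^2\|r_i\|^2$. If $\omega_i>0$, then $\sigma_i<1$, so $\|g_i\|\le\sqrt2\tau\|r_i\|$. By Cauchy–Schwarz,
$$\|M^\top r'\|\le\sqrt{2(m+1)}\,\tau\|r'\|\le\|r'\|/(4H).$$

For $l<k$ and $l\le i\le k$, we have $\|g_l\|>\tau\|r_l\|\ge\tau\|r_i\|$. For $i<k$ this gives $\|h_i\|\le(i+1)\|g_i\|^2/(\tau\|r_i\|)$, while (5) gives $\alpha_i\le\|r_i\|^2/\|g_i\|^2$. Hence $\|\alpha_ih_i\|\le m\|r\|/\tau$, and $\|d\|\le m^2\|r\|/\tau=8m^3H\|r\|$.

The same estimate gives $\|h_i\|\le(\sqrt m+m^2/\tau)\|r_i\|$ for all $i\le k$. All gated states therefore lie in the closed set
$$\Omega=\{(M,\rho,h):M\in\mathcal A,\ \ \rho^\top Mh=\|M^\top\rho\|^2,\ \ \|h\|\le(\sqrt m+m^2/\tau)\|\rho\|\}.$$
Consider the step $(M,\rho,h)\mapsto(\sigma\alpha h,\sigma\rho',\sigma h')$ at a point of $\Omega$ with $\rho\ne0$. If $\|M^\top\rho\|<\tau\|\rho\|$, the step vanishes nearby. Otherwise $M^\top\rho\ne0$ and $Mh\ne0$, so no denominator vanishes. By Lemma 14, the step is Lipschitz on bounded subsets of $\Omega$. Composing the steps finishes the proof. ∎

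The central lemma concerns the set of constraints with large relative slack,
$$D(z)=\{j:s_j(z)\ge2Kv(z)\}.$$
This set contains all $m$ indices exactly when $z\in P$.

**Lemma 17.** *Assume (4). Let $v=v(z)>0$ and $z^+=\operatorname{Contract}(\operatorname{Snap}(z))$. Then*
$$\|z^+-z\|\le Kv/2,\qquad v(z^+)\le v/4,\qquad D(z^+)\supsetneq D(z).$$

*Proof.* Put $\tilde z=\operatorname{Snap}(z)$ and $\tilde v=v(\tilde z)$. Let $p$ be the point that (4) provides for $\tilde z$.

The bracket in the definition of $\chi$ equals 1 when $u_j\le5H$ or $u_j=2K$. It vanishes exactly when $u_j\in[10H,K]$. So if $\chi>0$, then $w$ is the indicator vector of $J=\{j:u_j<10H\}$, and
$$\tilde z=z+\chi d,\qquad d=\operatorname{CG}(M,r),\qquad M=\operatorname{diag}(w)A,\qquad r=w\circ s(z).$$
Here $\|r\|\le10H\sqrt m\,v$. By Lemma 16, in all cases $\|\tilde z-z\|\le80m^4H^2v$, and so $\tilde v\le81m^4H^2v$. Therefore
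$$\|z^+-z\|\le\|\tilde z-z\|+2H\tilde v\le Kv/2,\qquad v(z^+)\le\varepsilon\tilde v\le v/4.$$

Every $j$ with $s_j(z)\ge Kv$ now has $s_j(z^+)\ge Kv/2\ge2Kv(z^+)$. Thus $D(z)\subset D(z^+)$, and the inclusion is strict if some $u_j$ lies in $[K,2K)$. It is also strict if $\tilde v=0$, since then $z^+\in P$.

Assume that neither happens. It suffices to find
$$j\notin D(z)\quad\text{with}\quad s_j(p)\ge\tilde v/(4m).\tag{6}$$
Indeed, $(2K+1)\varepsilon\le1/(4m)$, so (6) gives $s_j(z^+)\ge2K\varepsilon\tilde v\ge2Kv(z^+)$.

If $\chi=0$, then $\tilde z=z$ and some $u_j$ lies in $[10H,K]$. For this $j$ we have $s_j(p)\ge9Hv$, which gives (6).

Let $\chi>0$. Then $J$ is the complement of $D(z)$, and the rows outside $J$ are satisfied at $\tilde z$. With $r'=r-Md$,
$$w\circ s(\tilde z)=(1-\chi)r+\chi r'.$$
Put $\alpha=(1-\chi)v$ and $\beta=\chi\|r'\|$. The entries of $r$ are at least $-v$, so $0<\tilde v\le\alpha+\beta$.

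*Case $\alpha\ge\beta$.* Then $\alpha>0$, so $\chi<1$ and some $j\in J$ has $u_j>5H$. Consequently
$$s_j(p)\ge5H\alpha-\beta-H\tilde v\ge2H\alpha\ge\tilde v.$$

*Case $\beta>\alpha$.* Let $\hat r=r'/\|r'\|$. By Lemma 16,
$$\hat r^\top(w\circ s(p))=\hat r^\top\big((1-\chi)r+\chi r'\big)-(M^\top\hat r)^\top(p-\tilde z)\ge\beta-\frac{\tilde v}4\ge\frac{\tilde v}4.$$
The vector $w\circ s(p)$ is nonnegative and supported on $J$. So one of its entries is at least $\tilde v/(4\sqrt m)$.

In both cases (6) holds. ∎

*Completion of the proof.* Both blocks are the identity where $v=0$, which proves (ii).

For (i), Lemma 17 shows that $D(z^i)$ grows strictly until $z^i\in P$. Hence $z^m\in P$. Summing the displacements and using $v(z^0)\le\varepsilon v(y)$ gives
$$\|z^m-z^0\|\le K\varepsilon v(y).\tag{7}$$
With Lemma 15, we get $\|z^m-\operatorname{proj}_P(y)\|\le(K+1)\varepsilon v(y)\le\frac\eta6\operatorname{dist}(y,P)$.

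For (iii), each block has the form $z+vG(A,u)$ with $G$ locally Lipschitz on $\mathcal A\times[-1,2K]^m$. For Snap this follows from Lemma 16. For Contract, the Newton iterates stay in the open box and the Hessians are positive definite. The proof of Lemma 15 shows this for every $(A,u)$ in that set.

The vector $\xi=\min\{s,2Kv\}$ is a Lipschitz function of $s$. It satisfies $v=\max_j\operatorname{ReLU}(-\xi_j)$ and lies in the closed cone
$$\{\xi:\max_j\xi_j\le2K\max_j\operatorname{ReLU}(-\xi_j)\},$$
on which $v>0$ except at the origin. Apply Lemma 14 to $(A,\xi)\mapsto vG(A,\xi/v)$. It gives both Lipschitz properties for each block, and hence for their composition.

Finally, the layer performs $(m+1)N$ Newton steps, with $N=O(\sqrt m\log(2mH/\eta))$. Each solves a system with matrix $tAA^\top$ plus a positive diagonal. This takes $O(mn\min\{m,n\})$ gates by elimination without pivoting, using the Woodbury identity when $n<m$. Each snapping block also takes $O(mn\min\{m,n\})$ gates. ∎

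### A.3 Proofs of Theorem 7 and Corollary 8

Let $y=f_\theta(x)$ and $p=\operatorname{proj}_{P(x)}(y)$. By Theorem 6(i), Cauchy–Schwarz and (1),
$$\|\mathcal P(f_\theta)(x)-f(x)\|\le\eta\|y-p\|+\|p-f(x)\|\le\sqrt{1+\eta^2}\,\|y-f(x)\|.$$
Taking suprema or integrating gives the approximation statements, since all norms on $\mathbb R^n$ are equivalent. Measurability, continuity and local Lipschitz continuity pass through $\Pi$ by Theorem 6(iii).

For the corollary, extend the target by zero outside $\mathcal X$ and apply Theorem 2. ∎

### A.4 Proof of Proposition 9

(a) Let $H_0$ be the given regularity constant. Use (2) with $H=3H_0$ and a different contraction block.

Put $\delta=\eta^2/100$. Ben-Tal and Nemirovski (2001) construct a convex, positively homogeneous function $\nu$ with $\|d\|\le\nu(d)\le(1+\delta)\|d\|$. Its epigraph is the projection of a polyhedron with $O(n\log(2/\delta))$ variables and inequalities. Let
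$$\varphi(d)=\nu(d)+\Lambda\max_j\operatorname{ReLU}(a_j^\top d-u_j),\qquad\Lambda=2H_0^2/(\varepsilon\delta).$$

Choose the coordinates of $d$ in order. Let $\varphi_i(t)$ be the minimum of $\varphi$ with the earlier coordinates fixed and $d_i=t$. Take $d_i$ to be the largest $t$ with $\varphi_i(t)\le\min\varphi_i+\delta/n$. Each coordinate needs two linear programs, and at the end $\varphi(d)\le\min\varphi+\delta$. The block returns $z+vd$.

Let $\Delta=\operatorname{dist}(z,P)/v\in[1,H_0]$. Comparing with the projection gives $\varphi(d)\le(1+2\delta)\Delta\le2H_0$. So the violation at $z+vd$ is at most $2H_0v/\Lambda$. Thus $z+vd$ lies within $\varepsilon\delta v$ of some $p\in P$, and $\|p-z\|\le(1+3\delta)\Delta v\le Hv$.

This proves (4), so Lemma 17 and (7) apply. By (1), $\|p-\operatorname{proj}_P(z)\|\le\frac\eta2\operatorname{dist}(z,P)$. Together with (7), this proves (i).

For (iii), it suffices to show that $d$ is Lipschitz in $(A,u)$. All minimizers and chosen values above lie in $[-\Lambda-1,\Lambda+1]$, because $\varphi(0)\le\Lambda$. By induction on $i$, a perturbation of $(A,u)$ of size $\zeta$ changes $\varphi_i$ by $O(\zeta)$ on this interval. Let $d_i'$ be the perturbed coordinate, and suppose by symmetry that $d_i'>d_i$. Then $\varphi_i(d_i')\le\varphi_i(d_i)+O(\zeta)$. By convexity, $\varphi_i$ has slope at least $\delta/(2n(\Lambda+1))$ to the right of $d_i$. Hence $d_i'-d_i=O(\zeta)$.

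(b) Run (2) from $y$ with $H=(2m/\eta)^{2^l}$ for $l=0,1,\dots$. Accept the first run with $z^m\in P$ and $\|z^m-z^0\|\le\eta v(y)/2$. By (7), a run is accepted once $H\ge H(x)$. The costs grow geometrically, which gives the stated total.

In every run, the point $y+vd^*$ of Lemma 15 is the proximal point of $y$ for a convex function that is minimized on $P$. Proximal maps are nonexpansive and fix minimizers. So for $f\in P$,
$$\|z^m-f\|\le\|y-f\|+(\varepsilon+\eta/2)v(y)\le(1+\eta)\|y-f\|.\qquad∎$$

### A.5 Proof of Theorem 11

We suppress $x$. First clip $y$ to the cube $[-2H/\eta,2H/\eta]^n$. If this changes $y$, then the original point has distance at least $H/\eta$ from $C$, and every point of $C$ meets the accuracy claim. So assume that $y$ lies in the cube.

The function $\gamma(z)=\min\{t:g(z)+te\in\mathcal K\}$ is finite, convex and 1-Lipschitz. It satisfies $\gamma(z)\le\operatorname{dist}(g(z),\mathcal K)$ and $\gamma(z^\circ)\le-1/H$, and $C=P\cap\{\gamma\le0\}$. Put
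$$V=\max\{v(y),\operatorname{dist}(g(y),\mathcal K)\}\le\operatorname{dist}(y,C)\le3nH/\eta.$$
If $V=0$, the construction below returns $y$. Otherwise Lemma 13 gives $\operatorname{dist}(y,C)=\Delta V$ with $1\le\Delta\le H_1:=3H^3$.

*A penalized problem.* Let $\mu=\eta^2/(9nH^2)$ and $\Lambda=(6HH_1/\mu)^2$. With $z=y+Vd$, define the convex differentiable function
$$\Psi(d)=\|d\|^2+\frac{\Lambda}{V^2}\Big[\|\operatorname{ReLU}(Az-b)\|^2+\operatorname{dist}(g(z)-\mu Ve,\mathcal K)^2\Big].$$
Move $\operatorname{proj}_C(y)$ a fraction $H\mu V\le1$ of the way to $z^\circ$. The resulting point of $P$ has $\gamma\le-\mu V$, so $\min\Psi\le(\Delta+H^2\mu)^2$.

Suppose $\Psi(d)\le\min\Psi+2\mu$. Then $\Psi(d)\le(\Delta+2H^2\mu)^2\le4H_1^2$, so both residuals in the bracket have norm at most $\mu V/(3H)$. In particular, $\gamma(z)\le-2\mu V/3$.

Output $\hat z=\Pi(A,b,z)$. By Theorem 6, $\hat z\in P$ and $\|\hat z-z\|\le2\mu V/3$. Hence $\gamma(\hat z)\le0$ and $\hat z\in C$. Moreover, $\|\hat z-y\|\le(1+3H^2\mu)\operatorname{dist}(y,C)$. By (1), this implies $\|\hat z-\operatorname{proj}_C(y)\|\le\eta\operatorname{dist}(y,C)$. The approximation statements follow as in Appendix A.3.

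*Computing $d$.* We use a gated ellipsoid method. Start with $c_0=0$ and $B_0=2H_1I$. Let $\kappa=n/\sqrt{n^2-1}$, or $\kappa=1$ if $n=1$, and iterate
$$h=\frac{B_i^\top\nabla\Psi(c_i)}{\max\{\|B_i^\top\nabla\Psi(c_i)\|,\mu\}},\qquad c_{i+1}=c_i-\frac{B_ih}{n+1},\qquad B_{i+1}=B_i\Big(\kappa I-\big(\kappa-\tfrac n{n+1}\big)hh^\top\Big).$$
Let $E_i=\{c_i+B_i\xi:\|\xi\|\le1\}$ and $S=\{\Psi\le\min\Psi+\mu\}$, so that $S\subset E_0$.

If $S\subset E_i$ and $c_i\notin S$, convexity gives $\|B_i^\top\nabla\Psi(c_i)\|\ge\Psi(c_i)-\min\Psi>\mu$. The step is then the standard central cut. It gives $S\subset E_{i+1}$ and multiplies the volume by at most $\exp(-1/(2n+2))$ (Grötschel et al., 1988, Chapter 3).

On the ball of radius $2H_1+1$, the gradient of $\Psi$ is bounded by a polynomial in $m,n,H,1/\eta$. So $S$ contains a ball of inverse polynomial radius. It follows that one of the first $T=O(n^2\log(2mnH/\eta))$ centers lies in $S$.

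Let $d$ be the average of these $T$ centers with weights $\operatorname{ReLU}(\min_l\Psi(c_l)+\mu-\Psi(c_i))$. The weights sum to at least $\mu$. By convexity, $\Psi(d)\le\min\Psi+2\mu$.

*Lipschitz continuity.* The pair $(x,y)$ ranges over a compact set. Call a function of $(x,y)$ *tame* if it is Lipschitz and bounded by a constant times $V$. By Lemma 14, $V\,G(\pi,\xi/V)$ is tame whenever $\pi$ is Lipschitz, $\xi$ is tame and $G$ is locally Lipschitz.

The functions $Vc_0$ and $VB_0$ are tame. Suppose $Vc_i$ and $VB_i$ are tame. Then $z=y+Vc_i$ is Lipschitz, and the residuals
$$\operatorname{ReLU}(Az-b)\qquad\text{and}\qquad(I-\operatorname{proj}_{\mathcal K})(g(z)-\mu Ve)$$
are tame. The quantities $\Psi(c_i)$, $c_{i+1}$ and $B_{i+1}$ are locally Lipschitz functions of $A$, $D_zg(z)$, $c_i$, $B_i$ and the residuals divided by $V$. Their products with $V$ are therefore tame.

The same argument applies to the final average, so $Vd$ is tame. Theorem 6(iii) completes the proof. ∎

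### A.6 Proof of Theorem 12

The constraints are the sawtooth relaxation of Beach et al. (2022), which rests on an identity of Yarotsky (2017). The counting follows the approach of Mulmuley (1999) and Telgarsky (2016).

Write $z_0=x_1$, and impose
$$0\le z_i\le2z_{i-1},\qquad z_i\le2-2z_{i-1}\quad(1\le i\le n),\qquad\sum_{i=1}^n4^{-i}z_i\ge x_2.$$
Let $\mathcal X$ be the compact polygon of those $x$ with $x_2\ge0$ for which the system is feasible. After clearing denominators and normalizing, Proposition 5(b) gives $\log H=O(n^2)$.

*Forced oscillation.* Let $T(t)=\min\{2t,2-2t\}$ and $\phi(t)=t(1-t)$. Then $4\phi(t)=T(t)+\phi(T(t))$ on $[0,1]$, and $t+\phi(t)$ is strictly increasing there. Every feasible $z$ therefore satisfies $4\phi(z_{i-1})\ge z_i+\phi(z_i)$, with equality only if $z_i=T(z_{i-1})$. Summing with weights $4^{-i}$ gives
$$\phi(x_1)\ge\sum_{i=1}^n4^{-i}z_i+4^{-n}\phi(z_n).$$
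Take $x=(t,\phi(t))$ with $t=j2^{-n}$ and $0\le j\le2^n$. The point $z_i=T^i(t)$ is feasible, and the inequality shows that it is the only feasible point. Its last coordinate is $j\bmod2$. So the sign of the last output changes between any two consecutive grid values of $t$.

*Counting.* Put $\delta_l=2(2W^2)^l$. We claim that after $l$ stages the grid splits into at most $\prod_{i=1}^l3\delta_i$ runs of consecutive points with two properties:

- All computed signs are constant on each run.
- On each run, all values are rational functions of $t$ with a common nonvanishing denominator, and the numerators and denominator have degree at most $\delta_l$.

For $l=0$ the inputs are quadratic in $t$, so the claim holds. On a run of stage $l-1$, each new quotient is a ratio of polynomials in $t$ of degree at most $W\delta_{l-1}$. There are at most $2W$ such polynomials. Those that are not identically zero have at most $2W^2\delta_{l-1}=\delta_l$ roots in total.

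These roots cut the run into at most $2\delta_l+1\le3\delta_l$ runs on which all the new signs are constant. On each of them, multiply the old common denominator by the new nonvanishing denominators. All degrees are then at most $(1+W^2)\delta_{l-1}\le\delta_l$, which proves the claim.

By the forced oscillation, each final run is a single point. Hence
$$2^n+1\le6^L(2W^2)^{L(L+1)/2}\le(4W)^{2L^2}.\qquad∎$$
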